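# Component-wise Identifiability for Domain Adaptation with the Fewest Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source domain adaptation benefits from knowing which latent factors change between domains, but domains are scarce. When the mixing function and the latent distributions are unrestricted, the existing guarantee for recovering $n_s$ changing components individually needs $2n_s+1$ domains. With $n_s+1$ domains, only their subspace is known to be recoverable. We show that $n_s+1$ domains already identify the individual components, unless the latent log-densities satisfy a fixed polynomial differential equation on an open set. Almost every perturbation of any model avoids this exception. The count is optimal: in the presence of an invariant variable, no model is identifiable from $n_s$ domains. We also give two closed-form criteria. One strictly weakens the usual linear independence assumption and needs $n_s+3$ domains. The other is necessary and sufficient for Gaussian components whose mean shifts have full rank, and needs $n_s+1$ domains.

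## 1 Introduction

In multi-source unsupervised domain adaptation, features $\mathbf x$ are observed in several domains $\mathbf u$, and labels are missing in one of them. Transfer to that domain requires a model of how the domains are related. Kong et al. (2022) model $\mathbf x$ as a nonlinear mixture of invariant variables $\mathbf z_c$ and $n_s$ changing variables $\mathbf z_s$. Their main theorem recovers each changing variable from $2n_s+1$ sufficiently different domains, after which the domains can be aligned one coordinate at a time.

This number is restrictive. On a benchmark with four domains, the theorem covers a single changing variable. Later work lowered the count to $n_s+1$, but recovered $\mathbf z_s$ only up to an arbitrary invertible map of $\mathbb R^{n_s}$ (Li et al., 2023; Sun et al., 2024). This suggests that separating the components costs another $n_s$ domains.

In this paper, we show that it generically costs none. (1) We prove component-wise identifiability from $n_s+1$ domains under a pointwise condition that holds for almost every model (Theorems 1 and 2). (2) We prove a matching lower bound (Theorem 3). (3) We give two criteria that can be checked by linear algebra, one of which contains the theorem of Kong et al. (Theorems 4 and 5). All conditions beyond smoothness, positivity and independence concern the true model alone. The estimated model is always nonparametric.

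## 2 Related Work

Nonlinear independent component analysis is not identifiable from a single distribution (Hyvärinen & Pajunen, 1999). Hyvärinen et al. (2019) obtained identifiability of $n$ sources from $2n+1$ distributions, and Kong et al. (2022) extended their argument to a partitioned latent space. Li et al. (2023) and Sun et al. (2024) proved subspace identifiability from $n_s+1$ domains, and both retain $2n_s+1$ as the requirement for individual components. These are the closest results to ours, and our Lemma 1 is essentially theirs.

Smaller counts for individual components have relied on extra structure. Khemakhem et al. (2020) use $kn+1$ distributions when both the true and the estimated model are exponential families of order $k$. Wendong et al. (2023) assume known intervention targets, and still use $2k$ interventions to separate a block of $k$ variables. Buchholz et al. (2023) treat Gaussian models under single-node interventions. Other results restrict the mixing function to be sparse (Li et al., 2025), triangular (Montagna & Locatello, 2026), or real analytic with Laplace-like sources (Manring & Huang, 2026).

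We borrow several tools. Divergence-free flows were used to construct spurious solutions by Buchholz et al. (2022). The joint diagonalization step in Theorem 4 is classical (Belouchrani et al., 1997). The variance condition in Theorem 5 is the one known for *linear* mixtures of nonstationary sources (Pham & Cardoso, 2001), and its proof uses a theorem of Ax (1971). Identifiability outside the zero set of a polynomial is a familiar notion for parametric models (Allman et al., 2009). Here the polynomial acts on derivatives of nonparametric densities.

## 3 The Generating Process and Domain Variability

We use the process of Kong et al. (2022):

$$
\mathbf z_c\sim p_{\mathbf z_c},\qquad \tilde{\mathbf z}_s\sim p_{\tilde{\mathbf z}_s},\qquad \mathbf z_s=f_{\mathbf u}(\tilde{\mathbf z}_s),\qquad \mathbf x=g(\mathbf z_c,\mathbf z_s). \tag{1}
$$

Here $\mathbf u\in\mathcal U$, $\mathbf z_c\in\mathbb R^{n_c}$, and $\mathbf z_s=(z_1,\dots,z_{n_s})\in\mathbb R^{n_s}$ with $n_s\ge2$. The map $f_{\mathbf u}$ is component-wise monotonic, and $g$ is a smooth diffeomorphism onto the data manifold $\mathcal X$. Two assumptions hold throughout.

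- **A1 (Smooth and positive density).** Each $p_{\mathbf z|\mathbf u}$ is smooth and everywhere positive.
- **A2 (Conditional independence).** The latent coordinates are mutually independent in each domain.

We write $q_i(\cdot,\mathbf u)$ for the log-density of $z_i$ in domain $\mathbf u$, and $q_i',q_i'',q_i^{(l)}$ for its derivatives in the first argument.

**Identifiability.** An *estimated model* is any model of the form (1) with the same $n_c$, $n_s$ and $\mathcal X$ that satisfies A1–A2 and gives the same law of $\mathbf x$ in every domain. Its quantities carry hats. We call $\mathbf z_s$ *component-wise identifiable* if, for every estimated model, $z_i=\phi_i(\hat z_{\pi(i)})$ for some permutation $\pi$ of the changing components and some diffeomorphisms $\phi_i$ of $\mathbb R$.

**Variability.** Call $k$ functions of $\mathbf u$ *independent across domains* if no nontrivial linear combination of them is constant on $\mathcal U$. Equivalently, there are $k+1$ domains for which the $k\times k$ matrix of their differences is invertible. The existing conditions then read as follows.

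- **A3 (Linear independence; Kong et al., 2022).** At every $\mathbf z_s$, the $2n_s$ functions $q_i'(z_i,\cdot)$ and $q_i''(z_i,\cdot)$ are independent across domains.
- **B1 (Full rank).** At every $\mathbf z_s$ in a dense set, the $n_s$ functions $q_i'(z_i,\cdot)$ are independent across domains.

B1 is the subspace condition of Li et al. (2023), required here only on a dense set.

**Beyond likelihood ratios.** The proofs based on A3 and B1 divide one domain's density by another's, which cancels the unknown Jacobian determinant. With $n_s+1$ domains, the $n_s$ log-ratios merely form a local coordinate system, so matching them locally cannot separate the components. We instead use the ratios to compute the Jacobian determinant, and then substitute it into the equation for the reference density. The resulting equation is overdetermined.

## 4 Identifiability of the Latent Variables

Section 4.1 shows that $n_s+1$ domains suffice, and Section 4.2 that they are needed. Section 4.3 gives closed-form criteria, and Section 4.4 treats the invariant part.

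### 4.1 Identifiability of Changing Components from $n_s+1$ Domains

Let $M=(2n_s+5)^2$. Given a point and $n_s+1$ domains, collect the derivatives

$$
\mathcal J(\mathbf z_s;\mathbf u_0,\dots,\mathbf u_{n_s})=\big(q_i^{(l)}(z_i,\mathbf u_j)\big)_{1\le i\le n_s,\ 0\le j\le n_s,\ 1\le l\le M}.
$$

**Theorem 1.** *There is a nonzero polynomial $P$ with integer coefficients, depending only on $n_s$, with the following property. Suppose that process (1) satisfies A1, A2 and:*

- ***B2 (Nondegeneracy).*** *For every $\mathbf z_s$ in a dense set, there are $n_s+1$ domains such that $P\big(\mathcal J(\mathbf z_s;\mathbf u_0,\dots,\mathbf u_{n_s})\big)\neq0$.*

*Then $\mathbf z_s$ is component-wise identifiable.*

Appendix A.2 contains the proof. Like A3, B2 asks that a polynomial in the derivatives of the log-densities does not vanish. It trades more derivatives for fewer domains. The equation $P=0$ plays the part that Gaussianity, $q'''=0$, plays for linear mixtures.

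We obtain $P$ by elimination, so it is computable in principle, but we have no closed form for it. For real analytic log-densities, B2 only needs to be checked at one point. For example, it holds if the entries of $\mathcal J$ at one point are algebraically independent over $\mathbb Q$.

The next theorem shows how little B2 excludes. To *tilt* a density on $\mathbb R$ by $\theta\in\mathbb R^{M+1}$, add the bounded function $e^{-t^2}\sum_{l=0}^M\theta_lt^l$ to its logarithm and renormalize.

**Theorem 2.** *Take any model satisfying A1–A2.*

*(a) Fix $n_s+1$ of its domains, and tilt the density of $z_i$ in the $j$-th of them by $\theta^{ij}$. For Lebesgue-almost every $(\theta^{ij})$, the new model satisfies B2.*

*(b) Suppose B1 holds, and tilt the density of $z_i$ by the same $\theta^i$ in all domains. For almost every $(\theta^i)$, $\mathbf z_s$ is component-wise identifiable in the new model.*

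The proof is in Appendix A.3. The tilts in (b) change the likelihood ratios only by constant factors. Thus any pattern of domain shift that satisfies the subspace condition also identifies the components, for almost every such choice of the reference density. The words "almost every" cannot be removed, as Theorem 5 will show.

### 4.2 Non-identifiability from Fewer Domains

**Theorem 3.** *Assume A1–A2.*

*(a) If $n_c\ge1$ and B1 fails, then there is an estimated model in which $\mathbf z_s$ is not a function of $\hat{\mathbf z}_s$. This applies to every model with at most $n_s$ domains.*

*(b) If $n_c=0$, then $\mathbf z_s$ is not component-wise identifiable from $n_s-1$ or fewer domains. It is not so from $n_s$ domains either, if the log-ratio of two of their densities tends to $+\infty$ as $\|\mathbf z_s\|\to\infty$.*

The proof is in Appendix A.4. For $n_c\geq1$, B1 is therefore necessary for every model and sufficient for almost every model. The growth condition in (b) holds, for instance, when one Gaussian domain has larger variances than another, and it survives all tilts. Hence $n_s+1$ is the exact threshold for generic identifiability when $n_c=0$ as well.

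### 4.3 Identifiability under Closed-form Conditions

With two more domains, second derivatives are enough.

**Theorem 4.** *Suppose that process (1) satisfies A1, A2 and:*

- ***B3 (Pairwise linear independence).*** *For every $\mathbf z_s$ in a dense set and every $i\ne k$, the $n_s+2$ functions $q_1'(z_1,\cdot),\dots,q_{n_s}'(z_{n_s},\cdot),\,q_i''(z_i,\cdot),\,q_k''(z_k,\cdot)$ are independent across domains.*

*Then $\mathbf z_s$ is component-wise identifiable.*

The proof is in Appendix A.5. A3 implies B3, so this contains Theorem 1 of Kong et al. (2022). The same $n_s+3$ domains can serve all pairs, as they do for Gaussians with generic means and variances. B3 is thus strictly weaker than A3 when $n_s\ge3$.

For Gaussian components, we obtain an exact criterion at the optimal number of domains.

**Theorem 5.** *Let $\mathcal U=\{0,\dots,m\}$ and $z_i\mid u\sim\mathcal N(\mu_{ui},\sigma_{ui}^2)$. Assume A1, A2 and:*

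- ***B4 (Full-rank mean shifts).*** *The $m\times n_s$ matrix $\big[(\mu_{ui}-\mu_{0i})/\sigma_{ui}^2\big]_{u\ge1,\,i}$ has rank $n_s$.*

*Then $\mathbf z_s$ is component-wise identifiable if and only if no two of the variance profiles $(\sigma_{0i}^2,\dots,\sigma_{mi}^2)$ are proportional.*

The proof is in Appendix A.6. The estimated model need not be Gaussian. With $n_s+1$ domains, both conditions hold for almost all means and variances. Four domains therefore identify three Gaussian changing components, where A3 needs seven.

### 4.4 Identifiability of the Invariant Subspace

Kong et al. (2022) also state that $\mathbf z_c$ is *block-wise identifiable*, meaning that it is an invertible function of $\hat{\mathbf z}_c$ in every estimated model. Their assumption A4 asks that every set of positive probability that is not of the form $B\times\mathbb R^{n_s}$ has different probabilities in some two domains. Versions of A4 appear in later work (Shrestha & Fu, 2025; Timilsina et al., 2026). There is no domain count to improve here, for the following reason.

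**Proposition 6.** *Assume A1–A2 and $n_c\ge1$. Then A4 fails. If $n_c\ge2$, then $\mathbf z_c$ is not block-wise identifiable from any number of domains. If $n_c=1$ and B1 holds, then it is block-wise identifiable.*

The proof is in Appendix A.7. None of Theorems 1–5 uses A4.

## 5 Conclusion

Separating the changing components generically takes no more domains than finding their subspace. The number is $n_s+1$, and it cannot be lowered. The additional information comes from the reference density, which arguments based on likelihood ratios discard.

Our results concern population distributions and a known $n_s$. Outside the setting of Theorem 5, we confine the exceptional models but do not list them. We also make no claim about the joint law of features and labels in the target domain. By Proposition 6, deriving it from block-wise recovery of $\mathbf z_c$ requires further assumptions when $n_c\ge2$.

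## References

Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

Ax, J. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F., and Moulines, E. A blind source separation technique using second-order statistics. *IEEE Transactions on Signal Processing*, 1997.

Buchholz, S., Besserve, M., and Schölkopf, B. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B., and Ravikumar, P. Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*, 2023.

Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.

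Hyvärinen, A., Sasaki, H., and Turner, R. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

Kong, L., Xie, S., Yao, W., Zheng, Y., Chen, G., Stojanov, P., Akinwande, V., and Zhang, K. Partial identifiability for domain adaptation. *ICML*, 2022. arXiv:2306.06510.

Li, Z., Cai, R., Chen, G., Sun, B., Hao, Z., and Zhang, K. Subspace identification for multi-source domain adaptation. *NeurIPS*, 2023. arXiv:2310.04723.

Li, Z., Fan, S., Zheng, Y., et al. Synergy between sufficient changes and sparse mixing procedure for disentangled representation learning. arXiv:2503.00639, 2025.

Manring, I. and Huang, K. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

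Montagna, F. and Locatello, F. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

Pham, D.-T. and Cardoso, J.-F. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Transactions on Signal Processing*, 2001.

Shrestha, S. and Fu, X. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. *ICLR*, 2025. arXiv:2411.03755.

Sun, B., Ng, I., Chen, G., Shen, Y., Ho, Q., and Zhang, K. Continual learning of nonlinear independent representations. arXiv:2408.05788, 2024.

Timilsina, S., Nguyen, H.-S., Shrestha, S., and Fu, X. Content-style identification via differential independence. arXiv:2605.17827, 2026.

Wendong, L., Kekić, A., von Kügelgen, J., Buchholz, S., Besserve, M., Gresele, L., and Schölkopf, B. Causal component analysis. *NeurIPS*, 2023. arXiv:2305.17225.

## A Appendix

We abbreviate $n=n_s$, $z=\mathbf z_s$ and $w=\hat{\mathbf z}_s$. The densities of $z$ and $w$ in domain $u$ are $p_u$ and $\hat p_u=\prod_j\hat p_{u,j}$. Given a reference domain $0$, we put $r_u=\log(p_u/p_0)$. B1 says that the gradients $\nabla r_u$ span $\mathbb R^n$ on a dense set. The letters $x$ and $y$ denote scalar variables.

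### A.1 Reduction to the changing part

**Lemma 1** (cf. Li et al., 2023). *Under A1, A2 and B1, every estimated model satisfies $z=H(w)$ for a diffeomorphism $H$ of $\mathbb R^n$, and*

$$
p_u(H(w))\,|\det DH(w)|=\hat p_u(w)\qquad\text{for all }u,w. \tag{2}
$$

*If, on a dense set, no row of $DH$ has two nonzero entries, then $H$ is component-wise up to a permutation.*

*Proof.* The diffeomorphism $h=g^{-1}\circ\hat g=(h_c,h_s)$ carries the estimated latent law to the true one in every domain. Dividing the change-of-variables formulas for domains $u$ and $0$ gives

$$r_u(h_s(\hat{\mathbf z}_c,w))=\log\big(\hat p_u(w)/\hat p_0(w)\big).$$

Differentiating in $\hat{\mathbf z}_c$ and using B1, we find $\partial h_s/\partial\hat{\mathbf z}_c=0$ on a dense set, hence everywhere. So $h_s=H(w)$.

The Jacobian of $h$ is block triangular, and therefore so is that of $h^{-1}$. Thus $w$ is also a smooth function of $z$, and $H$ is a diffeomorphism. It carries $\hat p_u$ to $p_u$, which is (2).

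For the last claim, continuity extends the hypothesis to all $w$. An invertible matrix with at most one nonzero entry per row has the pattern of a permutation. That permutation is locally constant, hence constant. ∎

### A.2 Proof of identifiability from $n_s+1$ domains (Theorem 1)

The proof has five steps. Steps 1 and 2 show that a mixed component yields a solution of a finite polynomial system. Step 3 is a lemma on power series. Step 4 uses it to show that the system has no solution for generic coefficients, and Step 5 extracts $P$.

**Step 1: two functional equations.** Let $H$ be a diffeomorphism satisfying (2). Fix $n+1$ domains, label them $0,\dots,n$, and put $r=(r_1,\dots,r_n)$. By (2),

$$r(H(w))=\sum_j\alpha_j(w_j),\qquad \alpha_j=\big(\log(\hat p_{u,j}/\hat p_{0,j})\big)_{u=1}^n .$$

Take Jacobian determinants and divide by (2) for $u=0$. Since $\det DH$ has constant sign,

$$
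\frac{\det Dr(H(w))}{p_0(H(w))}=\pm\det\left[\frac{\alpha_1'(w_1)}{\hat p_{0,1}(w_1)},\dots,\frac{\alpha_n'(w_n)}{\hat p_{0,n}(w_n)}\right].
$$

Fix a point $w^*$ and indices $j\ne k$. Put $z^*=H(w^*)$ and $Z(x,y)=H(w^*+xe_j+ye_k)-z^*$. When the other $n-2$ columns are frozen, the determinant is a bilinear form of rank at most two in columns $j$ and $k$. Indeed, it is either zero or factors through the two-dimensional quotient by the span of the frozen columns. Hence there are smooth maps $\alpha,\beta:\mathbb R\to\mathbb R^n$ and $\xi,\eta:\mathbb R\to\mathbb R^2$ with

$$
r(z^*+Z)-r(z^*)=\alpha(x)+\beta(y),\qquad \det Dr(z^*+Z)\,\frac{p_0(z^*)}{p_0(z^*+Z)}=\xi(x)\cdot\eta(y). \tag{3}
$$

**Step 2: a polynomial system.** For $1\le l\le M$ and $1\le i,u\le n$, let

$$c_{i,l}=\frac{q_i^{(l)}(z_i^*,0)}{l!},\qquad d_{u,i,l}=\frac{q_i^{(l)}(z_i^*,u)-q_i^{(l)}(z_i^*,0)}{l!}.$$

The map $\mathcal J\mapsto(c,d)$ is linear and invertible over $\mathbb Q$. In variables $T=(T_1,\dots,T_n)$, define

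$$Q(T)=\sum_{i,l}c_{i,l}T_i^l,\qquad R_u(T)=\sum_{i,l}d_{u,i,l}T_i^l,\qquad G(T)=\det DR(T)\,e^{-Q(T)},$$

where $R=(R_1,\dots,R_n)$ and $G$ is a formal power series. Write $\equiv$ for equality modulo $(x,y)^M$. For each $i$, consider the system

$$
R(Z)\equiv\alpha(x)+\beta(y),\qquad G(Z)\equiv\xi(x)\cdot\eta(y),\qquad \tau\,\det DR(0)\;\partial_xZ_i(0)\;\partial_yZ_i(0)=1. \tag{$S_i$}
$$

Its unknowns are a scalar $\tau$ and the coefficients of vector-valued polynomials $Z(x,y),\alpha(x),\beta(y),\xi(x),\eta(y)$ of degree less than $M$, with $Z(0)=0$. Comparing coefficients makes $(S_i)$ a finite set of polynomial equations over $\mathbb Q$ in $c$, $d$ and the unknowns.

The polynomials $R$ and $Q$ agree through degree $M$ with the Taylor series of $r(z^*+T)-r(z^*)$ and $\log p_0(z^*+T)-\log p_0(z^*)$. So $DR$ and $G$ are correct through degree $M-1$. Taking Taylor polynomials in (3) therefore gives:

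> $(*)$ If $\det Dr(z^*)\ne0$ and row $i$ of $DH(w^*)$ has two nonzero entries, then $(S_i)$ has a real solution.

**Step 3: powers of a series that depends on both variables.**

**Lemma 2.** *Let $K$ be a field of characteristic zero. Let $A,B\in K[[x,y]]^{n+2}$, and let $\varphi\in K[[x,y]]$ satisfy $\varphi(0)=0$ and $\partial_x\varphi(0)\,\partial_y\varphi(0)\ne0$. Then there are no $f_l\in K[[x]]^{n+2}$ and $g_l\in K[[y]]^{n+2}$ such that*

$$\varphi^l\equiv A\cdot f_l(x)+B\cdot g_l(y)\qquad\text{for all }l=0,\dots,M-1. \tag{4}$$

*Proof.* Put $N=2n+5$, so that $M=N^2$. For $a,b\in\{0,\dots,N-1\}$, substitute

$$x=\frac{a\varepsilon}{\partial_x\varphi(0)},\qquad y=\frac{Nb\varepsilon}{\partial_y\varphi(0)},$$

and denote the resulting series in $\varepsilon$ by $A_{ab}$, $B_{ab}$ and $\varphi_{ab}$. Then $\varphi_{ab}=(a+Nb)\varepsilon+O(\varepsilon^2)$. The conditions

$$\sum_b\lambda_{ab}A_{ab}=0\ \text{ for each }a,\qquad\sum_a\lambda_{ab}B_{ab}=0\ \text{ for each }b$$

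are $2(n+2)N<N^2$ homogeneous linear equations over $K((\varepsilon))$ in $N^2$ unknowns. They have a nonzero solution. After multiplying it by a power of $\varepsilon$, all $\lambda_{ab}$ lie in $K[[\varepsilon]]$ and some $\lambda_{ab}(0)$ is nonzero.

Suppose (4) holds. After the substitution, $f_l$ depends only on $a$ and $g_l$ only on $b$. Multiplying (4) by $\lambda_{ab}$ and summing therefore shows that $\sum_{a,b}\lambda_{ab}\varphi_{ab}^l$ is divisible by $\varepsilon^M$. Its coefficient of $\varepsilon^l$ gives

$$\sum_{a,b}\lambda_{ab}(0)\,(a+Nb)^l=0,\qquad l=0,\dots,M-1.$$

The $M$ integers $a+Nb$ are distinct, so this Vandermonde system forces all $\lambda_{ab}(0)=0$. This is a contradiction. ∎

**Step 4: the system constrains the reference density.**

**Lemma 3.** *Fix $i$ and a field $F$ of characteristic zero. Give values in $F$ to $d$ and to all $c_{k,l}$ with $k\ne i$, and treat $c_i=(c_{i,1},\dots,c_{i,M})$ as indeterminates. Then the ideal generated by $(S_i)$ in $F[c_i,\text{unknowns}]$ contains a nonzero element of $F[c_i]$.*

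*Proof.* Suppose not. Then $(S_i)$ generates a proper ideal over the field $F(c_i)$. By the Nullstellensatz, it has a solution in a finite extension $K$ of $F(c_i)$. We fix this solution. By the last equation of $(S_i)$, both $DR(Z)$ and $G(Z)$ are invertible over $K[[x,y]]$.

Let $1\le l\le M-1$. In characteristic zero, the derivation $\partial/\partial c_{i,l}$ of $F(c_i)$ extends to a derivation $\delta_l$ of $K$. Let it act on power series coefficient by coefficient. It preserves $K[[x]]$, $K[[y]]$ and the relation $\equiv$. Moreover, $\delta_lR=0$ and $\delta_lG=-T_i^lG$. Applying $\delta_l$ to the first two equations of $(S_i)$ gives

$$
DR(Z)\,\delta_lZ\equiv\delta_l\alpha+\delta_l\beta,\qquad -Z_i^l\,G(Z)+\nabla G(Z)\cdot\delta_lZ\equiv\eta\cdot\delta_l\xi+\xi\cdot\delta_l\eta .
$$

Put $V=DR(Z)^{-\top}\nabla G(Z)$ and eliminate $\delta_lZ$:

$$
Z_i^l\equiv\frac{(V,-\eta)}{G(Z)}\cdot(\delta_l\alpha,\delta_l\xi)+\frac{(V,-\xi)}{G(Z)}\cdot(\delta_l\beta,\delta_l\eta).
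$$

This is (4) for $\varphi=Z_i$, with $A=(V,-\eta)/G(Z)$ and $B=(V,-\xi)/G(Z)$, neither of which depends on $l$. Equation (4) also holds for $l=0$, with $f_0=(0,-\xi)$ and $g_0=0$, because $G(Z)\equiv\xi\cdot\eta$. Since $\partial_xZ_i(0)\,\partial_yZ_i(0)\ne0$, this contradicts Lemma 2. ∎

**Step 5: the polynomial $P$.** Apply Lemma 3 with $F$ the field of rational functions over $\mathbb Q$ in $d$ and the $c_{k,l}$, $k\neq i$. Clearing denominators gives a nonzero $P_i\in\mathbb Q[c,d]$ in the ideal generated by $(S_i)$ in $\mathbb Q[c,d,\text{unknowns}]$. Thus $P_i$ vanishes at every real $(c,d)$ for which $(S_i)$ is solvable. Define

$$P=\det DR(0)\,\prod_{i=1}^nP_i,$$

written in the variables $\mathcal J$ and scaled to have integer coefficients. It is nonzero and depends only on $n$.

Now assume B2. The factor $\det DR(0)$ shows that B1 holds, so Lemma 1 gives $H$. Let $z^*$ belong to the dense set in B2, and use the domains that B2 provides there. No system $(S_i)$ is solvable at this point. By $(*)$, no row of $DH(H^{-1}(z^*))$ has two nonzero entries. The points $H^{-1}(z^*)$ are dense, so Lemma 1 completes the proof. ∎

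### A.3 Proof of genericity (Theorem 2)

At any point $t$, polynomials of degree at most $M$ realize every Taylor expansion of order $M$, and multiplication by $e^{-t^2}$ acts invertibly on such expansions. So the first $M$ derivatives at $t$ of a tilted log-density form a surjective affine function of $\theta$.

(a) For each $z\in\mathbb Q^n$, it follows that $P(\mathcal J)$ is a nonzero polynomial in $(\theta^{ij})$. Its zero set is null. Outside the countable union of these sets, B2 holds on $\mathbb Q^n$.

(b) Choose a countable dense set of points $z^*$, each with $n+1$ domains for which $\det Dr(z^*)\ne0$. At such a point, tilting leaves $d$ unchanged, while $c$ is a surjective affine function of $(\theta^i)$.

Apply Lemma 3 with these real values of $d$ and with $F=\mathbb R(c_{k,l}:k\ne i)$. Clearing denominators gives a nonzero real polynomial in $c$ that vanishes whenever $(S_i)$ is solvable. Hence, for almost every tilt, no $(S_i)$ is solvable at any of the chosen points. B1 still holds, so $(*)$ and Lemma 1 apply. ∎

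### A.4 Proof of the lower bound (Theorem 3)

Let $X$ be a smooth, compactly supported vector field on the latent space such that

$$\operatorname{div}(p_{\mathbf z|0}\,X)=0\qquad\text{and}\qquad X r_u=0\ \text{ for all }u. \tag{5}$$

Its flow $\Phi_t$ preserves the reference law and every likelihood ratio, so it preserves the law in every domain. Thus $\hat g=g\circ\Phi_t$, with the true latent distributions, is an estimated model.

Suppose that the gradients $\nabla r_u$ span a space of dimension less than $n$ throughout a nonempty open set. Take a point of that set where the dimension attains its maximum $\rho$. Near it, choose coordinates $y_1,\dots,y_n$ for $z$ whose first $\rho$ members are log-ratios. By maximality, $\partial r_u/\partial y_k=0$ for all $u$ and all $k>\rho$.

Let $\omega$ be the reference density in the coordinates $(\mathbf z_c,y)$. Let $\chi\not\equiv0$ be smooth with compact support in this chart. For any two distinct coordinates $s,s'$ among $\mathbf z_c,y_{\rho+1},\dots,y_n$, the field

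$$X=\omega^{-1}\big((\partial_s\chi)\,\partial_{s'}-(\partial_{s'}\chi)\,\partial_s\big), \tag{6}$$

extended by zero, is nonzero and satisfies (5).

(a) If B1 fails, such an open set exists. Let $s$ be a coordinate of $\mathbf z_c$, and let $s'=y_n$. For small $t\ne0$, the map $\Phi_t$ changes $z$ at a point where $\partial_s\chi\ne0$. It is the identity when $\|\mathbf z_c\|$ is large. So $z$ is not a function of $w$. With at most $n$ domains there are at most $n-1$ nontrivial ratios, and B1 fails.

(b) A compactly supported diffeomorphism of $\mathbb R^n$, $n\ge2$, that is component-wise up to a permutation must be the identity. This is because it is the identity outside a compact set, and every hyperplane $\{w_i=t\}$ leaves that set. It therefore suffices to find a nonzero $X$ satisfying (5).

If the gradients span at most $n-2$ dimensions everywhere, use (6) with $s=y_{n-1}$ and $s'=y_n$. This covers every model with at most $n-1$ domains.

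In the remaining case there are $n$ domains, labelled so that $r_1\to+\infty$, and $\nabla r_1,\dots,\nabla r_{n-1}$ are independent at some $z^*$. Define $Y$ by $Y\cdot v=\det(\nabla r_1,\dots,\nabla r_{n-1},v)$. This field is orthogonal to every $\nabla r_u$, and it is divergence-free by the Piola identity. Take $X=\chi(r_1)Y/p_0$, where $\chi$ is a smooth, compactly supported function on $\mathbb R$ with $\chi(r_1(z^*))=1$. Then $X$ is nonzero, has compact support, and satisfies (5). ∎

### A.5 Proof of the pairwise criterion (Theorem 4)

B3 implies B1, so Lemma 1 applies. Let $z=H(w)$ belong to the dense set in B3, and put $W=DH(w)$. Take logarithms in (2) and apply $\partial_{w_j}\partial_{w_k}$ with $j\ne k$. This shows that

$$\sum_iq_i''(z_i,u)\,W_{ij}W_{ik}+\sum_iq_i'(z_i,u)\,\partial_j\partial_kH_i(w)$$

does not depend on $u$. Let $\kappa_i$ be the class of the function $q_i''(z_i,\cdot)$ modulo the span of the constants and of $q_1'(z_1,\cdot),\dots,q_n'(z_n,\cdot)$. Then

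$$\sum_i\kappa_iW_{ij}W_{ik}=0\qquad(j\ne k).$$

By B3, the $\kappa_i$ are pairwise linearly independent. Choose a linear functional $\ell$ with all $\ell(\kappa_i)\ne0$. The vectors $\kappa_i/\ell(\kappa_i)$ are distinct, so some functional $\ell'$ takes distinct values on them. Put $E=\operatorname{diag}(\ell(\kappa_i))$ and $E'=\operatorname{diag}(\ell'(\kappa_i))$.

Both $W^\top EW$ and $W^\top E'W$ are diagonal, and the first is invertible. Hence $W^{-1}E^{-1}E'W$ is diagonal. The columns of $W$ are thus eigenvectors of a diagonal matrix with distinct entries, so they are multiples of coordinate vectors. As $W$ is invertible, each row has exactly one nonzero entry. Lemma 1 completes the proof. ∎

### A.6 Proof of the Gaussian criterion (Theorem 5)

Suppose $\sigma_{uk}=\lambda\sigma_{ui}$ for all $u$, with $i\ne k$. Then $z_i+z_k/\lambda$ and $z_i-z_k/\lambda$ are independent in every domain. Using them in place of $z_i$ and $z_k$ gives a mixed estimated model. This proves necessity.

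For sufficiency, translate $z$ so that $\mu_{0i}=0$. Define vectors in $\mathbb R^{m+1}$ by $a_i=(\sigma_{ui}^{-2})_u$ and $b_i=(\mu_{ui}\sigma_{ui}^{-2})_u$. Then

$$\Lambda(z):=\big(\log p_u(z)\big)_{u=0}^m=\text{const}+\sum_i\big(b_iz_i-\tfrac12a_iz_i^2\big).$$

Let $e_0$ be the coordinate vector of domain $0$. The $a_i$ are pairwise non-parallel, and $e_0\cdot a_i>0$. The $b_i$ are linearly independent by B4, and $e_0\cdot b_i=0$. Relabel the domains so that $(b_{ui})_{1\le u,i\le n}$ is invertible. Then $\det Dr$, with $r=(r_1,\dots,r_n)$, is a polynomial that is nonzero at the origin. So B1 holds, and Lemma 1 gives $H$.

Step 1 shows that $\Lambda\circ H$ is a sum of curves. Step 2 shows that each curve is planar, Steps 3 and 4 identify the planes, and Step 5 concludes.

**Step 1: the reference log-density is additive in $w$.** We use the following consequence of the theorem of Ax (1971).

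> If $\varphi_1,\dots,\varphi_k$ are real formal power series in several variables, without constant terms and linearly independent over $\mathbb Q$, then $\mathbb R(\varphi_1,\dots,\varphi_k,e^{\varphi_1},\dots,e^{\varphi_k})$ has transcendence degree at least $k$ over $\mathbb R$.

Fix $j\ne k$ and a point $w^*$ with $\det Dr(H(w^*))\ne0$. For Gaussians, the polynomials $Q$ and $R$ of Appendix A.2 involve no truncation. Passing to Taylor series in (3) gives the exact formal identities

$$R(Z)=\alpha(x)+\beta(y),\qquad\det DR(Z)\,e^{-\varphi}=\xi(x)\cdot\eta(y),\qquad\varphi:=Q(Z).$$

Let $N=2n+5$, and take independent variables $x_1,\dots,x_N,y_1,\dots,y_N$. Let $L$ be the field generated over $\mathbb R$ by the entries of all $\alpha(x_a),\xi(x_a),\beta(y_b),\eta(y_b)$. Its transcendence degree is at most $2(n+2)N<N^2$.

The vector $Z(x_a,y_b)$ solves a polynomial system over $L$ with invertible Jacobian. Every $L$-derivation of the field it generates over $L$ therefore vanishes, so it is algebraic over $L$. By the identities above, $\varphi(x_a,y_b)$ and $e^{\varphi(x_a,y_b)}$ are algebraic over $L$ too.

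If $\varphi$ contained a monomial involving both $x$ and $y$, the $N^2$ series $\varphi(x_a,y_b)$ would be linearly independent, since each would contain a monomial absent from the others. This would contradict Ax's theorem. Hence $\partial_j\partial_k(\log p_0\circ H)$ vanishes at $w^*$, and by density everywhere. The log-ratios are additive in $w$ by (2). So there are smooth curves $\Gamma_j:\mathbb R\to\mathbb R^{m+1}$ with

$$\Lambda(H(w))=\sum_j\Gamma_j(w_j). \tag{7}$$

Write $v_j=\Gamma_j'$.

**Step 2: each $v_j$ lies in a plane.** For $\nu\in\mathbb R^{m+1}$, the map $H$ carries the critical points of $\nu\cdot\Lambda\circ H$ onto those of $\nu\cdot\Lambda$. By (7), for $z=H(w)$,

$$\nu\cdot v_j(w_j)=0\ \text{ for all }j\quad\Longleftrightarrow\quad\nu\cdot(b_i-z_ia_i)=0\ \text{ for all }i. \tag{8}$$

Let $\Omega=\{\nu:\nu\cdot a_i\ne0\text{ for all }i\}$. For $\nu\in\Omega$, the right side has the unique solution $z_i(\nu)=\nu\cdot b_i/\nu\cdot a_i$. So each function $\nu\cdot v_j$ has exactly one zero $w_j(\nu)$, and $H(w(\nu))=z(\nu)$.

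We have $e_0\in\Omega$ and $z(e_0)=0$. Translate $w$ so that $H(0)=0$. Then $e_0\cdot v_j$ vanishes only at $0$. This zero is simple, because the critical point of $e_0\cdot\Lambda$ is nondegenerate. Also $v_j(0)=\sum_ib_i\,\partial_jH_i(0)\ne0$. In particular, $v_j$ never vanishes.

For $t\ne0$, the subspace $\{\nu:\nu\cdot v_j(0)=\nu\cdot v_j(t)=0\}$ does not meet $\Omega$. A real vector space is not a finite union of proper subspaces, so this subspace lies in a single $a_i^\perp$. Thus $a_i\in\operatorname{span}(v_j(0),v_j(t))$, and

$$\frac{v_j(t)}{e_0\cdot v_j(t)}=\frac{a_i}{e_0\cdot a_i}\qquad\text{in }\mathbb R^{m+1}/\mathbb Rv_j(0).$$

In this quotient the left side extends continuously to $t=0$, since the numerator vanishes there and the denominator has a simple zero. It takes finitely many values, so it is constant. Hence the values of $v_j$ span a two-dimensional subspace $\Pi_j$.

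**Step 3: each curve misses one direction.** The lines through the origin in $\Pi_j$ form a circle. The lines $\mathbb Rv_j(t)$ form a connected subset $C_j$ of it.

Take a line in $\Pi_j$ different from every $\mathbb Ra_k$. It is orthogonal to some $\nu\in\Omega$. This $\nu$ does not annihilate $\Pi_j$, because $\nu\cdot v_j$ has only one zero. So the line equals $\mathbb Rv_j(w_j(\nu))$. Thus $C_j$ can omit only lines of the form $\mathbb Ra_k$. Being connected, it omits at most one.

For each $i$, choose $\nu$ with

$$\nu\cdot a_i=0,\qquad\nu\cdot b_i\ne0,\qquad\nu\cdot a_k\ne0\ \ (k\ne i). \tag{9}$$

This is possible because neither $b_i$ nor any other $a_k$ is parallel to $a_i$. The right side of (8) then has no solution, so some $\nu\cdot v_j$ has no zero. The line $\nu^\perp\cap\Pi_j$ is omitted by $C_j$, and by (9) it must be $\mathbb Ra_i$.

The $n$ lines $\mathbb Ra_i$ are distinct, and each $C_j$ omits at most one line. After permuting the $w_j$, we may therefore assume that $a_i\in\Pi_i$ and that $C_i$ is the circle with $\mathbb Ra_i$ removed.

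**Step 4: $\Pi_i=\operatorname{span}(a_i,b_i)$.** Fix $i$ and $\nu$ as in (9). Let $\delta\perp\Pi_i$ be small enough that $\nu+\delta$ also satisfies (9). For small $t\ne0$, both $\nu_t=\nu+te_0$ and $\nu_t+\delta$ belong to $\Omega$. Since $\delta\cdot v_i$ vanishes identically, $w_i(\nu_t)=w_i(\nu_t+\delta)$.

For $k\ne i$, the line $\nu^\perp\cap\Pi_k$ lies in the open arc $C_k$. By the intermediate value theorem, the lines $\mathbb Rv_k(s)$ with $s$ in some compact interval cover a neighborhood of it. Hence $w_k(\nu_t)$ stays bounded as $t\to0$. The same holds for $w_k(\nu_t+\delta)$. By (7), the difference

$$e_0\cdot\Lambda(z(\nu_t))-e_0\cdot\Lambda(z(\nu_t+\delta))$$

stays bounded. By the formulas for $\Lambda$ and $z(\nu)$, this difference equals

$$\frac{((\nu+\delta)\cdot b_i)^2-(\nu\cdot b_i)^2}{2\,(e_0\cdot a_i)\,t^2}+O(1).$$

The numerator must therefore vanish for all small $\delta\perp\Pi_i$. This forces $\delta\cdot b_i=0$ for all such $\delta$, so $b_i\in\Pi_i$.

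**Step 5: $H$ is component-wise.** For $\nu\in\Omega$, the line $\nu^\perp\cap\Pi_i$ is spanned by $b_i-z_i(\nu)a_i$, and it determines $w_i(\nu)$. So on the set $z(\Omega)$, the $i$-th coordinate of $H^{-1}(z)$ is a function of $z_i$ alone.

It remains to see that $z(\Omega)$ contains a dense open set. Given $z$, solve the $n$ linear equations $\nu\cdot(b_i-z_ia_i)=0$ for $\nu=(1,\nu_1,\dots,\nu_n,0,\dots,0)$. At $z=0$ the system is nonsingular, and its solution is $e_0\in\Omega$. By Cramer's rule, it has a solution in $\Omega$ for all $z$ outside the zero set of a nonzero polynomial. The Jacobian of $H^{-1}$ is therefore diagonal on a dense open set, hence everywhere. ∎

### A.7 Proof of the statements on the invariant part (Proposition 6)

Choose a half-space $B\subset\mathbb R^{n_c}$ of probability $1/2$, and any half-space $S\subset\mathbb R^n$. The set $(B\times S)\cup(B^c\times S^c)$ has probability $1/2$ in every domain. It is not of the form $B'\times\mathbb R^n$, even up to a null set. So A4 fails.

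Let $n_c\ge2$. We adapt the rotation construction of Hyvärinen & Pajunen (1999). After a component-wise change of coordinates, $\mathbf z_c$ is standard Gaussian. Let $\Phi$ rotate its first two coordinates by the angle $z_1$ and fix all other coordinates. Then $\Phi$ preserves the latent law in every domain. In the estimated model $\hat g=g\circ\Phi$, the variable $\mathbf z_c$ is not a function of $\hat{\mathbf z}_c$.

Let $n_c=1$ and assume B1. By Lemma 1, for each $w$ the map $h_c(\cdot,w)$ is a diffeomorphism of $\mathbb R$. By continuity, its orientation does not depend on $w$. Dividing the change-of-variables formula for $h$ by (2) shows that this map carries $p_{\hat{\mathbf z}_c}$ to $p_{\mathbf z_c}$. Only one monotone map of each orientation does so. Hence $h_c$ does not depend on $w$. ∎
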